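# How many cases does a confluence proof need? Tight bounds for ground CHR under keyed invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christiansen and Kirkeby prove confluence of Constraint Handling Rules (CHR) under an invariant by splitting each critical corner into cases that are joined symbolically. We determine how many cases this takes. We consider ground, range-restricted CHR whose built-ins are integer comparisons in guards and failure in bodies. Our invariants constrain finitely many predicates, identify their constraints by integer keys, never require duplicates, and satisfy a decidability condition. For every such invariant, the worst-case number of cases for an overlap is exactly the number μ of its minimal extensions, counted up to order-preserving renaming. The lower bound holds for every meta level constraint language and is attained by terminating programs of polynomial size. Finitely many cases always suffice if and only if μ is always finite. Confluence of terminating programs is decidable if μ is finite and computable, and otherwise it is not even semi-decidable. Within this setting, finite splitting is therefore complete whenever any effective method is.

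## 1 Introduction

A terminating program of Constraint Handling Rules (CHR) [8] can be tested for confluence by joining finitely many critical pairs [1]. Many programs fail this test only on states that they were never meant to handle, which motivates confluence under an invariant [7]. A critical pair must then be examined in every context that the invariant allows.

Christiansen and Kirkeby [4] treat infinitely many contexts at once by simulating CHR at a meta level. When a critical meta level corner cannot be joined as a whole, it is *split* into cases. Their completeness result permits infinitely many cases, whereas a mechanical proof needs finitely many. They also note that a complete solver for the meta level may be hard to obtain. We ask whether a richer meta language, a better solver or a different method could overcome these obstacles.

**Example 1.** One kind of invariant discussed in [4] says that the presence of one constraint guarantees the presence of another. Suppose that `edge` constraints have integer arguments and that the target of each edge is the source of some edge.

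```
edge(X,Y) \ go(Y) <=> false.
edge(X,Y) \ go(Y) <=> at(Y).
edge(X,Y) \ at(X) <=> X < Y  | at(Y).
edge(X,Y) \ at(X) <=> Y =< X | false.
```

The program terminates. A walk in a finite graph cannot ascend forever, so failure is reachable after every rule application, and the program is confluent under the invariant. Now take `go(1)` and the edges $(0,1),\dots,(n-1,n),(n,n)$. Joining the results of the first two rules takes $n$ steps, so no finite number of cases is enough.

We show that this is an instance of a general bound. The invariant of the example has infinitely many minimal ways of completing one edge, and a program can force a separate case for each of them.

### 1.1 Related work

Duck, Stuckey and Sulzmann [7] showed that it suffices to examine the minimal extensions of each overlap that satisfy the invariant. Raiser [16] revised their ordering, and Gall and Frühwirth [9] added state equivalences. With these orderings, groundness alone produces infinitely many minimal extensions, a difficulty that the meta level of [4] avoids. Our upper bound, Theorem 1, is the argument of [7] carried out at the meta level. The new part is its converse.

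A particular program that is proved by an infinite splitting appears in [3]. In [5], splitting is shown complete by using one case for each object level corner. Splitting is also used for logically constrained rewriting, where it may likewise continue forever [18].

For terminating systems, undecidability is known for ground confluence of term rewriting [11], for confluence of graph rewriting [15] and for confluence of logically constrained rewriting [19]. Each of these proofs encodes computations in a domain chosen for the purpose. Here the invariant is given in advance and need not support any particular encoding. We know of no earlier lower bound for a whole class of invariants, nor of an earlier necessary and sufficient condition on them for decidability.

We borrow two devices. A corner in which one wing gives up at once while the other runs a test is familiar from such undecidability proofs, e.g., [15]. Machines that halt from every configuration go back to Davis [6] and Shepherdson [20].

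### 1.2 Contributions

We work with the ground fragment of CHR defined in Section 2 and with *keyed, effective* invariants (Definition 3). These constrain a fixed finite set of predicates and require only groundness of all others. To each overlap $O$ we assign a number $\mu(O)\in\mathbb N\cup\{\infty\}$ that does not depend on rule bodies.

- For a confluent program, $\mu(O)$ cases suffice. Some terminating, confluent program of size polynomial in $O$ needs that many (Theorems 1 and 2).
- The invariants fall into the three classes below, all of them non-empty (Theorem 3).
- Inclusion dependencies are in class 1 if they have finite universal models, and in class 3 otherwise (Theorem 4).

| Class | The function $\mu$ | Finite splitting | Confluence of terminating programs |
|---|---|---|---|
| 1 | finite and computable | complete | decidable |
| 2 | finite, not computable | complete | not semi-decidable |
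| 3 | somewhere infinite | incomplete | $\Pi^0_1$-complete |

The main difficulty is that a program witnessing the lower bound must inspect an arbitrarily large store. It cannot safely modify the store, since that might break the invariant, and it cannot test for absence. It must also be terminating and confluent when its auxiliary constraints have arbitrary contents.

### 1.3 Overview

Section 2 fixes the language and recalls splittings. Section 3 defines $\mu$ and gives the upper bound. Section 4 shows how confluent rules can search a store, and Section 5 uses this for the lower bound. Section 6 classifies the invariants, and Section 7 discusses the limits of the results.

## 2 Basic concepts, ground CHR and splittings

An *invariant* of a transition system is a set of states closed under its transitions $\mapsto$. A *corner* has the form $s_1\leftarrow s_0\mapsto s_2$, with *ancestor* $s_0$ and *wings* $s_1,s_2$. A *join* is a pair of paths from the wings to a common state. A system that terminates under an invariant is confluent under it if and only if all corners within the invariant are joinable [14]. Throughout, the state equivalence of [4] is the identity.

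### 2.1 Syntax and semantics

Terms are built from integers and function symbols, including infinitely many symbolic constants. A *program* is a finite set of rules

$$H_1\setminus H_2\iff G\mid B .$$

The head consists of user constraints, and $H_2$ is non-empty. The guard $G$ is a conjunction of comparisons $u<v$ and $u\le v$, which hold only between integers. The body $B$ consists of user constraints and possibly `false`. Every variable of a rule occurs in its head.

A *state* is either *failure* or a finite multiset of ground user constraints and copies of `false`. A ground instance of a rule with a true guard gives the transitions

$$H_1\uplus H_2\uplus U\;\mapsto\; H_1\uplus B\uplus U ,$$

which we label by the rule. A state containing `false` has a transition to *failure*, with a label of its own. This is the logic-based semantics of [4] on ground states.

### 2.2 Critical corners and proof cases

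Take two rules, possibly the same, and rename them apart. Pair some head constraints of one with head constraints of the other, including at least one constraint that is removed, and unify the pairs. This gives a *critical corner* $\Lambda$ with variables $\bar x$, ancestor $A(\bar x)$, wings $A_1(\bar x),A_2(\bar x)$ and combined guard $G(\bar x)$. It *covers* the object corners

$$A_1(\bar a)\uplus U\;\leftarrow\; A(\bar a)\uplus U\;\mapsto\; A_2(\bar a)\uplus U$$

for which $G(\bar a)$ holds and the ancestor satisfies the invariant. A program has finitely many critical corners. Any object corner that they do not cover is joinable in at most one step from each wing.

In [4], a *meta level corner* is a schematic corner whose meta variables are restricted by meta level constraints. The available constraints include types, the truth of built-ins and the invariant, and more may be added. A *meta level transition* applies one rule, or one built-in, in a way that is valid for all permitted values of the meta variables.

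A *splitting* of $\Lambda$ is a family of meta level corners that together cover the same object corners as $\Lambda$. If each member is joinable by meta level transitions, we call the members *cases*. Our lower bound uses only the following property, which holds for any choice of meta level constraints.

> (∗) All object corners covered by one case have joins with the same two sequences of labels.

## 3 Minimal extensions and an upper bound

Fix a finite set $P=\{p_1,\dots,p_m\}$ of predicates. A *store* is a finite multiset of ground $P$-constraints. For a set $K$ of stores, $I_K$ consists of *failure* and all states whose $P$-constraints form a store in $K$. A *$K$-program* is a program for which $I_K$ is an invariant. Its termination and confluence are understood under $I_K$ unless stated otherwise.

A *vocabulary* $C$ is a finite set of function symbols and integers that contains $0$, $1$ and the two list constructors. The *leaves* of a ground term are its maximal subterms that either are integers or have an outermost symbol not in $C$. Non-integer leaves are *opaque*. The part of the term above its leaves is its *skeleton*. These notions extend argumentwise to tuples, stores and states. The *size* of such an object counts its constraints, skeleton nodes and leaf occurrences.

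**Definition 1.** A *$C$-map* $h$ for an object assigns a ground term to each opaque leaf and an integer to each integer leaf. It fixes the integers of $C$, and it is strictly increasing on these and the integer leaves taken together. It acts by replacing leaves.

A *pointed store* is a pair $(\bar a,S)$ of a tuple of ground terms and a store. We write $(\bar a,S)\preceq(\bar a',S')$ if $h\bar a=\bar a'$ and $hS\subseteq S'$ for some $C$-map $h$. We write $x\sim y$ if $x\preceq y$ and $y\preceq x$.

Equivalent pointed stores have equally many constraints, so for them the inclusion $hS\subseteq S'$ is an equality.

**Lemma 1.** *The relation $\preceq$ is a decidable preorder, and $x\preceq y$ implies that $x$ is no larger than $y$. There are finitely many $\sim$-classes of each size, and representatives can be computed.*

*Proof.* $C$-maps compose, and they can only extend skeletons. To decide $\preceq$, try all injections between the stores.

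A pointed store is determined up to $\sim$ by its skeleton, the equalities among its opaque leaves, and the order among its integer leaves and the integers of $C$. For size $n$ we may use $n$ constants outside $C$ as opaque leaves, and integers from the range of those in $C$, widened by $n$ at both ends. ∎

**Lemma 2.** *Let $C$ contain the function symbols and integers of a program, let $s\mapsto s'$, and let $h$ be a $C$-map for $s$. Then $hs\uplus U\mapsto hs'\uplus U$ with the same label, for every $U$. Here $hs'\uplus U$ is read as failure if $s'$ is failure.*

*Proof.* For a term $t$ of the program and a matching substitution $\theta$ we have $h(t\theta)=t(h\circ\theta)$. True comparisons remain true under $h$. Every leaf of $s'$ is a leaf of $s$ or an integer of $C$, so $hs'$ is defined. ∎

**Definition 2.** An *overlap* $O=(C,\bar x,H,G)$ consists of a vocabulary, a tuple of variables, a multiset $H$ of $P$-constraints and a guard $G$, the last two over $C$ and $\bar x$. An *extension* of $O$ is a pointed store $(\bar a,S)$ with

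$$S\in K,\qquad H(\bar a)\subseteq S,\qquad G(\bar a)\text{ true}.$$

An extension is *minimal* if every extension below it is equivalent to it. The number of $\sim$-classes of minimal extensions is $\mu(O)$.

By Lemma 1, every extension lies above a minimal one. The overlap $O(\Lambda)$ of a critical corner consists of the least vocabulary containing the program's function symbols and integers, the variables of $\Lambda$, the $P$-constraints of its ancestor, and its guard.

**Theorem 1.** *Let $K$ be any set of stores. Every critical corner $\Lambda$ of a confluent $K$-program has a splitting into $\mu(O(\Lambda))$ cases.*

*Proof.* Choose a minimal extension $(\bar a,S)$ from each class, and put $U=S\setminus H(\bar a)$. The object corner with ancestor $A(\bar a)\uplus U$ lies in $I_K$, so it has a join.

In this corner and its join, replace the leaves outside $C$ by meta variables, and add a meta variable for further constraints. Require that the former integer leaves are integers, ordered as before relative to each other and to $C$, and that the ancestor satisfies $I_K$. By Lemma 2, each step of the join becomes a meta level transition.

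The resulting case covers the object corners of $\Lambda$ whose extension lies above $(\bar a,S)$. Together, the cases cover all object corners of $\Lambda$. ∎

For the converse we need two assumptions. For each $p\in P$, designate an initial segment of its arguments as its *key*. The key may be empty, or it may consist of all arguments.

**Definition 3.** $K$ is *keyed* if the following holds for every $S\in K$.

- All keys consist of integers.
- Two constraints with the same predicate and key are identical.
- Deleting one of two identical constraints leaves a store in $K$.

$K$ is *effective* if it is decidable, and it is also decidable, given $C$ and a pointed store $x$, whether $x\sim(\bar a,S)$ for some $\bar a$ and some $S\in K$.

Every property of finite relations over the integers is keyed, with all arguments as keys. A predicate that occurs at most once may have the empty key and hold arbitrary terms. Every decidable $K$ that is closed under $\sim$ is effective.

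**Lemma 3.** *If $K$ is effective, then from $O$ and $n$ one can compute representatives of all classes of extensions of size at most $n$, and determine which are minimal.*

*Proof.* List the classes by Lemma 1. For each, decide whether it has a member with store in $K$, and if so, find one by search. The conditions on $H$ and $G$ are preserved by $\sim$ and can be tested on this member. Minimality is decided within the list, since no extension below a given one is larger. ∎

## 4 Exhaustive search by confluent rules

We describe searches in a small nondeterministic language and compile them into confluent CHR.

**Definition 4.** A *search program* is a finite set of clauses

$$q(\bar t)\Rightarrow B\quad[\text{reading } p(\bar u)]\quad[\text{if } G'],$$

where the bracketed parts are optional. Here $q(\bar t)$ is a *token*, that is, an atom with predicate outside $P$. Further, $p\in P$, $G'$ is a guard, and $B$ is a token or `false`. The variables of $B$ and $G'$ occur in $\bar t$ or $\bar u$.

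A *step* over a store $S$ rewrites a ground token by an instance of a clause whose guard is true and whose read constraint, if any, belongs to $S$. Two steps from a token differ if they use different clauses or read non-identical constraints. A *run* is a sequence of steps. The program is *well-founded* if no ground token has an infinite run over any store.

Let $O=(C,\bar x,H,G)$ be an overlap and $Q$ a search program. The CHR program $\Pi(O,Q)$ begins with two rules:

$$H\setminus \mathit{go}(\bar x)\iff G\mid \mathtt{false},\qquad\qquad H\setminus \mathit{go}(\bar x)\iff G\mid \mathit{start}(\bar x).$$

Let $\Lambda_O$ be the critical corner that identifies their heads. For an extension $x=(\bar a,S)$ it covers

$$\lambda_x:\qquad S\uplus\{\mathtt{false}\}\;\leftarrow\; S\uplus\{\mathit{go}(\bar a)\}\;\mapsto\; S\uplus\{\mathit{start}(\bar a)\}.$$

For each token predicate $q$, with clauses $c_1,\dots,c_l$, there is a rule

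$$q(\bar X)\iff F_{c_1},\dots,F_{c_l}. \tag{fork}$$

Here $F_c$ is $\mathit{try}_c(\bar X)$ if $c$ does not read, and $\mathit{gap}_c(\bar X,\mathit{all})$ if it does. The last argument of $\mathit{gap}_c$ is an open interval $J$ of keys in the lexicographic order. It stands for keys not yet read, and $\mathit{all}$ is the unbounded interval. If $c$ reads $p$, whose key arguments we write $\bar V$, we add

$$p(\bar V,\bar Y)\setminus \mathit{gap}_c(\bar X,J)\iff \bar V\in J\mid \mathit{try}_c(\bar X,\bar V,\bar Y),\ \mathit{gap}_c(\bar X,J_{<\bar V}),\ \mathit{gap}_c(\bar X,J_{>\bar V}). \tag{gap}$$

This abbreviates finitely many rules. An interval is represented by its end points, with four variants of $\mathit{gap}_c$ according to which end points are present. There is one rule for each disjunct of the lexicographic test. The guards also demand, by comparisons $Z\le Z$, that the key and the end points consist of integers.

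Finally, each clause $c$ gives the rule

$$\mathit{try}_c(\bar t,\bar u)\iff G'\mid B, \tag{try$_c$}$$

where $\bar u$ is omitted if $c$ does not read. The translation introduces no function symbols.

**Lemma 4.** *Let $K$ be keyed and $Q$ well-founded.*

1. *$\Pi(O,Q)$ is a $K$-program and terminates on all ground states.*
2. *In any join of $\lambda_x$, where $x=(\bar a,S)$, the path from the right wing carries out a run from $\mathit{start}(\bar a)$ over $S$ that ends in* `false`. *It applies* (try$_c$) *at most once for each run from $\mathit{start}(\bar a)$ whose last step uses $c$.*
3. *$\Pi(O,Q)$ is confluent if and only if, for every extension $(\bar a,S)$, some run from $\mathit{start}(\bar a)$ over $S$ ends in* `false`.

*Proof.* (1) No rule adds or removes a $P$-constraint. Each rule replaces one constraint by finitely many children. By König's lemma, an infinite path would therefore contain an infinite chain of descendants. Along consecutive $\mathit{gap}$ constraints, the number of keys of the store that lie in $J$ decreases. So the chain would contain infinitely many tokens, and these would form an infinite run.

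(2) Every state reachable from the left wing contains `false` or is *failure*. Hence the right wing must produce `false`. By induction on the path, each token or `false` that it produces is the end of a run from $\mathit{start}(\bar a)$, carried out by its ancestors.

A token forks once. The $\mathit{gap}_c$ constraints that descend from this fork have disjoint intervals, which exclude the keys already read. Hence no run is produced twice.

(3) Necessity follows from (2). For sufficiency, note that any run over a store in $K$ can be carried out, in any context, using (fork), (gap) and (try).

Consider two transitions from a state of $I_K$. If one leads to *failure*, then the other does too or preserves `false`, and they are joinable. Otherwise each removes one constraint outside $P$, and its remaining head constraints are in $P$. If they remove different occurrences, they commute. If they remove the same occurrence, their results are equal except in two situations.

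In the first, they remove $\mathit{gap}_c(\bar b,J)$ and read non-identical constraints. As $K$ is keyed, these have different keys, say $v<v'$. Each wing can then read the other key. Both reach the state with the two $\mathit{try}_c$ constraints and the three intervals $J_{<v}$, $(v,v')$ and $J_{>v'}$.

In the second, they apply the two different rules for $\mathit{go}(\bar a)$. Then $\bar a$ and the store form an extension, so by assumption both wings reach *failure*.

All corners are thus joinable, and confluence follows from (1). ∎

## 5 A matching lower bound

Let $K$ be keyed and effective. Our search selects part of the store, writes down a description of it, and tests whether this is the description of an extension. If so, it counts down a number that encodes the description and then fails.

### 5.1 Tests that terminate from every token

Let $\hat n$ be the list of $n$ zeros. For a bit list $w$, let $\#w$ be the number with binary notation $1w$.

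**Lemma 5.** *From a decision procedure for a set $E$ of bit lists, one can compute a well-founded search program with the following properties. It does not read, it uses only lists, $0$ and $1$, and at most one clause applies to each token. The run from $\mathit{test}(w)$ ends in $\mathit{out}(\widehat{\#w})$ if $w\in E$. Otherwise it stops without reaching $\mathit{out}$ or* `false`.

*Proof.* With lists as counters, every counter machine is a search program. On arguments that are not numerals, a run is a prefix of the run whose counters hold the numbers of list cells. So it suffices to give a machine that halts from every configuration.

First compute $n=\#w$ by consuming $w$ bit by bit, with one doubling loop for each bit. This phase ends from every configuration.

Regard the decision procedure as a total machine on numbers. Let $g(n,y)$ be its answer on $n$ if it answers within $y$ steps, and "unknown" otherwise. This function is primitive recursive, so it is computed by a program with bounded loops [12]. Give each loop a private counter. By induction on nesting depth, this program halts from every instruction with any counter contents.

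Call it for $y=0,1,2,\dots$, each time on copies of $n$ and $y$ and with cleared working counters, until the answer is known. If it is "yes", pass to $\mathit{out}(\hat n)$. From an arbitrary configuration, the current call ends, possibly with a wrong answer. All later calls are correct, and $y$ grows until one of them answers. ∎

### 5.2 Describing extensions

Fix an overlap $O$. The following clauses write a word about a term. Its letters are the non-integer symbols of $C$, a hole $\bullet$, and the four tests $<,\le,=,\top$.

$$
\begin{aligned}
\mathit{scan}([f(\bar X)|Ts],L,W)&\Rightarrow \mathit{scan}([\bar X|Ts],L,f\cdot W)&&\text{for each non-integer } f\in C\\
\mathit{scan}([X|Ts],L,W)&\Rightarrow \mathit{scan}(Ts,[X|L],\bullet\cdot W)\\
\mathit{scan}([\,],L,W)&\Rightarrow \mathit{cmp}(L,L,L,W)\\
\mathit{cmp}([X|Xs],[Y|Ys],L,W)&\Rightarrow \mathit{cmp}([X|Xs],Ys,L,\rho\cdot W)&&\text{if } X\mathrel\rho Y,\text{ for each test }\rho\\
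\mathit{cmp}([X|Xs],[\,],L,W)&\Rightarrow \mathit{cmp}(Xs,L,L,W)\\
\mathit{cmp}([\,],Ys,L,W)&\Rightarrow \mathit{test}(W)
\end{aligned}
$$

The test $=$ is expressed by a repeated variable, and $\top$ always holds. The argument $W$ is a bit list, and $\ell\cdot W$ prefixes it with a fixed-length code of the letter $\ell$. Its initial value is a suffix-free encoding $w_O$ of $O$, so both $O$ and the letters can be recovered from $W$.

Call $w$ a *description* of $t$ if some run leads from $\mathit{scan}([t],[\,],w_O)$ to $\mathit{test}(w)$. This run is unique, since the letters record all choices. A description cuts $t$ into a context with holes and states one true test for each ordered pair of holes. The *full description* $\delta(t)$ has its holes at the leaves of $t$, and uses for each pair the first of $<,\le,=,\top$ that holds.

Let $\bar c$ be the list of integers in $C$.

**Lemma 6.** *Let $t$ and $t'$ be lists with first element $\bar c$. Then $\delta(t)$ is a description of $t'$ if and only if $t'=ht$ for a $C$-map $h$. Moreover, $\delta(t)=\delta(t')$ if and only if each of the two terms is the image of the other under a $C$-map.*

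*Proof.* A $C$-map preserves the context and all true tests.

Conversely, suppose $\delta(t)$ describes $t'$. Map each leaf of $t$ to the subterm of $t'$ at the same position. This is well defined, because equal opaque leaves are linked by $=$, and equal integer leaves by $\le$ in both directions. The test $\le$ between a hole and itself shows that integers go to integers. The tests $<$ give strict monotonicity, and the common element $\bar c$ shows that the integers of $C$ are fixed.

Applying this twice shows that equal full descriptions give maps in both directions. If there are maps in both directions, then each skeleton extends the other and the same tests hold. So the full descriptions agree. ∎

For a set $R$ of $P$-constraints with integer keys, distinct within each predicate, put

$$\tau(\bar a,R)=[\bar c,[\bar a],L_1,\dots,L_m],$$

where $L_i$ lists the argument lists of the $p_i$-constraints of $R$ by decreasing key.

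Call an extension $(\bar a,H(\bar a)\uplus R)$ *reduced* if no member of $R$ shares its predicate and key with another occurrence in the store. Its *code* is $\delta(\tau(\bar a,R))$. Minimal extensions are reduced, since otherwise a duplicate could be deleted by Definition 3.

Let $D$ be the set of codes of reduced extensions of all overlaps. A code determines its overlap and gives a computable bound on the size of its extension.

**Lemma 7.** *Let $x=(\bar a,S)$ be an extension of $O$, and $y$ a reduced extension of $O$.*

1. *We have $y\preceq x$ if and only if $\operatorname{code}(y)$ describes $\tau(\bar a,R)$ for some set $R$ of constraints from $S$. For any such $R$, the multiset $H(\bar a)\uplus R$ is contained in $S$ and has as many constraints as $y$.*
2. *If $x$ is reduced too, then $x\sim y$ if and only if they have the same code.*
3. *The set $D$ is decidable.*

*Proof.* Write $y=(\bar b,H(\bar b)\uplus T)$. The $C$-maps for $y$ are the same as those for $\tau(\bar b,T)$. They are injective and order-preserving on keys, so $h\tau(\bar b,T)=\tau(h\bar b,hT)$.

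(1) If $h$ witnesses $y\preceq x$, take $R=hT$ and apply Lemma 6. Conversely, Lemma 6 gives $h$ with $h\bar b=\bar a$ and $hT=R$. Since $y$ is reduced and $h$ is injective on keys, $R$ is disjoint from $H(\bar a)$. Both lie in $S$, so $h(H(\bar b)\uplus T)=H(\bar a)\uplus R\subseteq S$.

(2) Maps that witness $x\sim y$ carry each store onto the other, and hence each $\tau$-term onto the other. Conversely, maps between the $\tau$-terms witness $x\sim y$. Now apply Lemma 6.

(3) Being reduced is preserved by $\sim$. So by (2) it suffices to compute the codes of the reduced representatives that Lemma 3 lists up to the size bound. ∎

### 5.3 The program

For a decidable set $E\subseteq D$, let $Q(O,E)$ consist of the clauses of Section 5.2, those of Lemma 5, and the following, for $1\le i\le m$. The dots stand for $L_1,\dots,L_{i-1}$.

$$
\begin{aligned}
\mathit{start}(\bar x)&\Rightarrow \mathit{col}_1([\bar x],[\,])\\
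\mathit{col}_i(A,\dots,[\,])&\Rightarrow \mathit{col}_i(A,\dots,[[\bar V,\bar Y]])\quad\text{reading } p_i(\bar V,\bar Y)\\
\mathit{col}_i(A,\dots,[[\bar V',\bar Y']|L])&\Rightarrow \mathit{col}_i(A,\dots,[[\bar V,\bar Y],[\bar V',\bar Y']|L])\\
&\qquad\text{reading } p_i(\bar V,\bar Y)\text{ if }\bar V'<\bar V\\
\mathit{col}_i(A,\dots,L_i)&\Rightarrow \mathit{col}_{i+1}(A,\dots,L_i,[\,])\\
\mathit{col}_{m+1}(A,L_1,\dots,L_m,[\,])&\Rightarrow \mathit{scan}([[\bar c,A,L_1,\dots,L_m]],[\,],w_O)\\
\mathit{out}([X|N])&\Rightarrow \mathit{out}(N)\qquad\text{(the clause }\mathit{tick})\\
\mathit{out}([\,])&\Rightarrow \mathtt{false}
\end{aligned}
$$

The lexicographic test $\bar V'<\bar V$ is expanded into mutually exclusive clauses. Over a store $S\in K$, the collecting clauses lead from $\mathit{start}(\bar a)$ to the terms $\tau(\bar a,R)$, with exactly one run for each set $R$ of constraints from $S$.

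The program is well-founded. Control passes through its phases in a fixed order. In $\mathit{col}_i$, the last key read increases within the finite store. In $\mathit{scan}$, the total number of symbols in the elements of the first list decreases. In $\mathit{cmp}$, the lengths of the first two lists decrease lexicographically. The test ends by Lemma 5, and $\mathit{out}$ shortens its list.

Write $\Pi(O,E)$ for $\Pi(O,Q(O,E))$.

**Lemma 8.** *$\Pi(O,E)$ is confluent if and only if $E$ contains the code of every minimal extension of $O$. In that case, for each minimal extension $x$ and each join of $\lambda_x$, the path from the right wing applies* (try$_{\mathit{tick}}$) *exactly $\#\operatorname{code}(x)$ times.*

*Proof.* Let $x=(\bar a,S)$ be an extension. By Lemmas 5 and 7(1), some run from $\mathit{start}(\bar a)$ over $S$ ends in `false` if and only if some reduced extension $y\preceq x$ has its code in $E$.

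If $E$ contains the codes of all minimal extensions, this holds for every $x$. If $x$ is minimal, any such $y$ is equivalent to $x$, so by Lemma 7(2) it holds only if $\operatorname{code}(x)\in E$. The first claim now follows from Lemma 4(3).

Let $x$ be minimal. Consider a run that collects a set $R$ and reaches $\mathit{test}(w)$ with $w\in E$. As just shown, $w=\operatorname{code}(x)$, and Lemma 7(1) forces $R=S\setminus H(\bar a)$. The pair $(R,w)$ determines the run, and its continuation is deterministic.

Thus exactly one run ends in `false`. It uses $\mathit{tick}$ exactly $\#w$ times, and every run ending with $\mathit{tick}$ is a prefix of it. Lemma 4(2) gives the count. ∎

We measure an overlap by its written length, with arities in unary.

**Theorem 2.** *Let $K$ be keyed and effective. For every overlap $O$ there is a confluent $K$-program with the following properties.*

1. *It terminates on all ground states, and its size is bounded by a polynomial, depending only on $K$, in the length of $O$.*
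2. *It has a critical corner $\Lambda$ with $O(\Lambda)=O$ that cannot be split into fewer than $\mu(O)$ cases, whatever meta level constraints are allowed.*
3. *If $\mu(O)=\infty$, the shortest joins of the corners covered by $\Lambda$ have unbounded length.*

*Proof.* Take $\Pi(O,D)$ and $\Lambda=\Lambda_O$. The vocabulary of this program is exactly $C$. It terminates by Lemma 4 and is confluent by Lemma 8. The clauses that decide $D$ do not depend on $O$, and the other rules have polynomial total size.

Inequivalent minimal extensions have different codes. By Lemma 8, the joins of their corners contain different numbers of ticks. By (∗), no case covers two of these corners. If there are infinitely many codes, the numbers of ticks are unbounded. ∎

Part 3 applies to every abstract simulation in the general sense of [4]. In such a simulation, a meta level transition stands for at most one object level transition. So finitely many joinable meta level corners cannot cover all corners of $\Lambda$.

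## 6 Three classes of invariants

Say that *finite splitting is complete* for $K$ if every critical corner of every terminating, confluent $K$-program splits into finitely many cases. Let $\mathrm{CONF}(K)$ be the problem of deciding confluence of a given program, which is promised to be a terminating $K$-program.

**Theorem 3.** *Let $K$ be keyed and effective.*

1. *If $\mu$ is everywhere finite and computable, finite splitting is complete and $\mathrm{CONF}(K)$ is decidable.*
2. *If $\mu$ is everywhere finite but not computable, finite splitting is complete and $\mathrm{CONF}(K)$ is not semi-decidable.*
3. *If $\mu(O)=\infty$ for some $O$, finite splitting is incomplete and $\mathrm{CONF}(K)$ is $\Pi^0_1$-complete.*

*Proof.* The statements on splitting follow from Theorems 1 and 2.

By Lemma 2, a terminating $K$-program is confluent if and only if, for each critical corner, the object corners given by its minimal extensions are joinable. These can be enumerated up to $\sim$ by Lemma 3. Each can be tested by exhaustive search, since the program terminates and is finitely branching. So non-confluence is always semi-decidable. In class 1, the value of $\mu$ tells us when the enumeration is finished, which gives a decision procedure.

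In class 2, suppose that confluence is semi-decidable. Let $D_n$ contain the words of $D$ of length at most $n$. Given $O$, run the semi-decision procedure on all programs $\Pi(O,D_n)$ in parallel. Since $\mu(O)$ is finite, Lemma 8 shows that it succeeds for some $n$. This $n$ bounds the codes of all minimal extensions, and so yields a bound on their sizes. Lemma 3 then computes $\mu(O)$, a contradiction.

In class 3, fix $O$ with $\mu(O)=\infty$. For a Turing machine $M$ let

$$D_M=\{w\in D\mid M\text{ does not halt within }|w|\text{ steps}\}.$$

The program $\Pi(O,D_M)$ is computable from $M$. The minimal extensions have arbitrarily long codes. By Lemma 8, the program is therefore confluent if and only if $M$ never halts. ∎

**Corollary 1.** *Let $K$ be keyed and effective. Suppose that some sound proof system with mechanically checkable finite proofs establishes confluence of all terminating, confluent $K$-programs. Then finite splitting does so too, and the splittings can be computed.*

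*Proof.* Enumerating proofs semi-decides $\mathrm{CONF}(K)$, so $K$ is in class 1. Compute the minimal extensions and apply the construction of Theorem 1. ∎

### 6.1 Examples of the three classes

**Lemma 9.** *Let $K$ be effective. Suppose that from each overlap one can compute $n$ such that every extension $(\bar a,S)$ satisfies $H(\bar a)\subseteq S'\subseteq S$ for some $S'\in K$ of size at most $n$. Then $\mu$ is finite and computable.*

*Proof.* Replace $S$ by $S'$. Replace the values of variables that occur in neither $H$ nor $G$ by distinct fresh constants. The remaining values are integers or occur in $S'$. The result is an extension below $(\bar a,S)$ of computably bounded size. This bounds all minimal extensions, and Lemma 3 applies. ∎

The sets $K$ below are keyed, decidable and closed under $\sim$.

**Example 2 (class 1).** Plain groundness is the case $P=\emptyset$, and Lemma 9 applies. For constraints with integer arguments, it also applies to "at most one `p`", to "every argument of `p` exceeds 1" and to "`p(X)` implies `q(X)`". These are the patterns of invariants listed in [4, Section 6].

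**Example 3 (class 3).** The running example of [4] has exactly one constraint `set(L)`, where `L` is a list of constants, and any number of `item` constraints. Take the constants to be integers, let the argument of `item` be its key, and give `set` the empty key. For the overlap `set(X)`, extensions with lists of different lengths are incomparable, so $\mu=\infty$. The particular program of [4] has a finite proof. By Theorem 3, however, no solver is complete for all programs under this invariant.

**Example 4 (class 2).** Let $P=\{p/1,q/2\}$, with empty keys. A store in $K$ has at most one constraint of each predicate. If it contains $p(\hat\imath)$, it must also contain some $q(\hat n,\hat\jmath)$, where the $i$-th Turing machine halts after exactly $n$ steps and $j\le n$.

To see that $\mu$ is finite, take an extension $(\bar a,S)$. Obtain $\bar b$ from $\bar a$ by giving the variables outside $G$ distinct fresh constants as values. If $H(\bar b)$ contains no $p(\hat\imath)$, then $(\bar b,H(\bar b))$ is an extension of bounded size below $(\bar a,S)$. Otherwise $i$ is bounded by the size of $H$. Then $S$ is one of finitely many stores, and we argue as in Lemma 9.

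For the overlap $p(\hat\imath)$, the value of $\mu$ is $n+1$ if machine $i$ halts after $n$ steps, and $0$ if it never halts. So finitely many cases always suffice for this invariant, but by Theorem 2 their number is not bounded by any computable function of the program size.

### 6.2 Invariants that provide missing constraints

An *inclusion dependency* has the form $p(\bar X)\rightarrow\exists\bar Z\,q(\bar Y)$. Each of $\bar X$ and $\bar Y$ consists of distinct variables, and $\bar Z$ lists those of $\bar Y$ that are not in $\bar X$. For a finite set $\Sigma$ of these, let $K_\Sigma$ contain the stores with integer arguments that satisfy $\Sigma$. It is keyed and effective.

A *finite universal model* for $p$ is a finite model $U$ of $\Sigma$ with a fact $p(\bar b)$ and the following property. For every model $M$ of $\Sigma$, finite or not, and every $p(\bar a)\in M$, some homomorphism from $U$ to $M$ sends $\bar b$ to $\bar a$. Whether one exists is decidable [10].

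We use a theorem of Rosati [17], in the form given in [2, Proposition 1.1]. For every finite set $F$ of facts, every $\Sigma$ and every $N$, there is a finite model of $F$ and $\Sigma$ in which a Boolean conjunctive query with at most $N$ atoms holds if and only if $F$ and $\Sigma$ entail it.

**Theorem 4.** *If every $p\in P$ has a finite universal model, $K_\Sigma$ is in class 1. Otherwise it is in class 3.*

*Proof.* Homomorphic images and unions of models of $\Sigma$ are models of $\Sigma$. Suppose the universal models exist, and let $(\bar a,S)$ be an extension. For each constraint of $H(\bar a)$, choose an image of its universal model in $S$. Adding the missing constraints of these images to $H(\bar a)$ gives a store as required by Lemma 9.

Conversely, suppose $\mu$ is finite for the overlap $p(x_1,\dots,x_k)$ with true guard. Let $N$ bound the number of constraints in its minimal extensions. Take distinct $a_1,\dots,a_k$ and new unary predicates $m_1,\dots,m_k$. Apply Rosati's theorem to

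$$F=\{p(\bar a),m_1(a_1),\dots,m_k(a_k)\}$$

with the bound $N+k$. Name the elements of the resulting model by integers. Its $P$-facts, pointed at $\bar a$, form an extension, which lies above a minimal extension $(\bar b,T)$.

Read $T\cup\{m_1(b_1),\dots,m_k(b_k)\}$ as a conjunctive query, with its integers as variables. It holds in the finite model, so it is entailed. It therefore holds in the chase of $F$, the model built by adding witnesses with fresh elements, and there each $b_i$ must be sent to $a_i$.

The $P$-facts of the chase map homomorphically into any model of $\Sigma$, sending $\bar a$ to any prescribed $p$-tuple. Hence $T$ is a finite universal model for $p$. ∎

The invariant of Example 1 is in class 3, because a finite model with an edge has a cycle and cannot map into an infinite path. For this invariant, the lists of Section 5 are not needed.

**Proposition 1.** *Under the invariant of Example 1, confluence is $\Pi^0_1$-complete already for terminating programs without function symbols or constants.*

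*Proof.* We reduce from non-halting of two-counter machines started with empty counters [13]. Take the overlap $\mathit{edge}(Z,A)$. The search program has the clause $\mathit{start}(Z,A)\Rightarrow q_0(A,A,A,A)$, where $q_0$ is the initial state. For each non-halting state $q$ it has

$$
\begin{aligned}
q(A,N,X_1,X_2)&\Rightarrow \mathtt{false}&&\text{reading }\mathit{edge}(N,N')\text{ if }N'\le N,\\
q(A,N,X_1,X_2)&\Rightarrow q^*(A,N',X_1,X_2)&&\text{reading }\mathit{edge}(N,N')\text{ if }N<N'.
\end{aligned}
$$

The token $q^*$ executes the instruction of $q$ and passes to the next state. An increment replaces $X_i$ by $Y$, reading $\mathit{edge}(X_i,Y)$. The zero branch of a test requires $X_i=A$. The other branch requires $A<X_i$ and replaces $X_i$ by $Y$, reading $\mathit{edge}(Y,X_i)$. The program is well-founded because $N$ increases within the store, so Lemma 4 applies.

Suppose the machine never halts. In any extension, follow edges $a_0,a_1,\dots$ from the value $a_0$ of $A$. Let $n$ be least with $a_{n+1}\le a_n$. Representing the number $j$ by $a_j$, some run simulates $n$ instructions and then reaches `false`. The CHR program is therefore confluent.

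Suppose the machine halts after $n$ instructions. Take $(Z,A)=(-1,0)$ and the edges $(-1,0),(0,1),\dots,(n-1,n),(n,n)$. Every step of a run is then forced. The run simulates the machine and stops in its halting state without reaching `false`. So the CHR program is not confluent. ∎

## 7 Conclusion

For ground CHR with integer comparisons, under keyed and effective invariants, the worst-case cost of the method of [4] is exactly the number of minimal extensions. A richer meta language cannot lower it. Where finite splitting is incomplete, every sound effective method is incomplete too. Further progress in this setting must therefore come from restricting the programs or from incomplete techniques such as induction.

The lower bounds and undecidability results remain valid when built-ins are added, and for any method that admits the identity as a state equivalence. The upper bound does depend on the built-ins. With a guard that recognizes terms other than list cells, a program can walk to the end of any ground list and then fail. As in Example 1, groundness alone then calls for infinitely many cases.

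Our classification does not cover non-trivial state equivalences, invariants without integer keys, or invariants that also constrain all auxiliary predicates. We also leave open for which invariants of class 3, beyond that of Proposition 1, function-free programs already give undecidability.
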